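\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Mcoll}{\mathfrak{M}}
\newcommand{\est}{\widehat{\theta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Information Criteria that Are Minimized by a Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Information Criterion (GIC) of Mendes and Pinto charges a model the square of its compatibility constant with a regularizing norm. We ask when a regularization path minimizes an information criterion exactly, over all models and for all data. For least squares with a design of full rank, we show that if the model of any continuous estimator always minimizes a criterion, then so does the model of a norm-regularized estimator. The norm is unique, and the criterion must be its GIC. This happens precisely when the models selected at different penalty levels are nested. We deduce classifications for AIC and BIC, for group sparsity, for low rank regression and for polyhedral norms. For instance, best subset selection with a penalty depending on model size is solved by a norm on all designs whose Gram matrix has condition number at most $K$ if and only if each penalty increment is at most $1/K$ times the preceding one.
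\end{abstract}

\section{Introduction}

\subsection{Overview}
There are two common ways of choosing a model subspace. One minimizes an information criterion, which calls for a combinatorial search. The other solves a convex program penalized by a norm $\Phi$ and reads the model off the solution. Mendes and Pinto \cite{MP} connect the two. Their GIC adds $a_n\Psi^2(\M)$ to the loss of a model $\M$, where $\Psi$ is the subspace compatibility constant of $\Phi$ \cite{NRWY}. To avoid the search, they evaluate the GIC only on models obtained by thresholding the regularization path.

For the LASSO with an orthonormal design, looking only along the path loses nothing. Soft and hard thresholding keep the same coordinates, so the support at $\lambda$ is a global minimizer of the GIC with $a_n=\lambda^2/2$, whatever the data. We ask how far this coincidence extends. Which information criteria are minimized exactly by a regularization path? Is there a reason for the penalty to be $\Psi^2$?

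\subsection{Literature review}
The coincidence is classical for orthonormal regressors \cite{DJ} and orthogonal groups \cite{YL}. For matrices it follows by comparing the Eckart--Young theorem \cite{EY} with singular value thresholding \cite{CCS}.

The closest general result is due to Obozinski and Bach \cite{OB}. They attach a norm to every penalty on supports. When the penalty is submodular, they compute the proximal map of this norm by a sequence of submodular minimizations. Our norm $\Phi_F$ is theirs, with arbitrary subspaces in place of coordinate subspaces. The sufficiency half of Theorem \ref{thm:group} for orthonormal designs is essentially their result, and nested minimizers are a familiar feature of submodular problems \cite{Fu}. For correlated designs, Huo and Ni \cite{HN} give sufficient conditions, which depend on the observed response, for stepwise and $L_1$ methods to solve a subset selection problem.

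Derksen \cite{De} and Bungert, Burger, Chambolle and Novaga \cite{BBCN} start from a norm and study when it generates an analogue of the singular value decomposition. Piecewise linear paths such as \eqref{eq:path} below appear in that work, and \cite{BBCN} identifies the role of the shortest subgradient. Theorem \ref{thm:norm} adapts that idea to model subspaces. Our main theorem runs in the other direction: it starts from a criterion and produces the norm.

Breiman \cite{Br} drew attention to the instability of subset selection, and Fan and Li \cite{FL} list continuity among the properties a sparse estimator should have. We know of no earlier necessary and sufficient condition for a criterion to be compatible with continuity or with convex regularization.

\subsection{Contribution}
Theorem \ref{thm:main} gives such a condition, for finite collections of models and for continuous ones. Continuity and convexity turn out to be the same requirement, and either one forces the penalty to be $\Psi^2$. The GIC is therefore the only form of criterion that a continuous estimator can follow exactly. Decomposability is not assumed, and no theorem of \cite{MP} is used.

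We then make the condition explicit in four settings.
\begin{itemize}
\item On a finite collection, AIC and BIC qualify exactly when the models are sums of fixed orthogonal blocks and the collection is closed under addition (Theorem \ref{thm:dim}).
\item For supports, we find the exact condition on the penalty under a bound on the condition number. It reduces to submodularity for orthonormal designs, and it yields exact norms for every correlated design of full rank (Theorem \ref{thm:group}).
\item For matrices larger than $2\times2$, a rank criterion qualifies exactly when the penalty is concave and the Gram matrix is a Kronecker product (Theorem \ref{thm:rank}).
\item The polyhedral norms that occur are those whose dual ball is a zonotope inscribed in a sphere (Theorem \ref{thm:poly}).
\end{itemize}
All results concern the squared loss. They determine when the norm exists and what it is. We do not claim that it is always cheap to evaluate.

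\subsection{Notation}
The parameter space $\Omega$ is Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The orthogonal projection of $u$ onto a subspace $\M$ is $u_\M$, and $\M\ominus\I=\M\cap\I^\perp$. Two subspaces are \emph{nested} if one contains the other. A norm $\Phi$ has dual ball $B=\{z:\langle z,\theta\rangle\le\Phi(\theta)\text{ for all }\theta\}$ and subdifferential $\partial\Phi(\theta)=\{z\in B:\langle z,\theta\rangle=\Phi(\theta)\}$. We write $t_+=\max(t,0)$.

\section{Problem Formulation}
Consider a response $Y\in\R^n$ and a design $X$ of full column rank, with Gram matrix $\Sigma=X^\top X/n$. Give $\Omega=\R^p$ the inner product $\langle u,v\rangle=u^\top\Sigma v$, so that the error norm is the prediction norm. Up to a constant, the least squares loss is $\frac12\|y-\theta\|^2$, where $y$ is the unrestricted estimate. As $Y$ varies, $y$ takes every value in $\Omega$, and we regard it as the data.

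\subsection{Information criteria}
Let $\Mcoll$ be a collection of subspaces, called models, and let $F:\Mcoll\to[0,\infty)$ be a penalty. The criterion at level $\lambda>0$ and its set of minimizers are
\[
IC_\lambda(\M)=\|y-y_\M\|^2+\lambda^2F(\M),\qquad \Sel_\lambda(y)=\argmin_{\M\in\Mcoll}IC_\lambda(\M).
\]
Since $\Sel_\lambda(y)=\Sel_1(y/\lambda)$, a statement about all $y$ need only be checked at $\lambda=1$. With known error variance, AIC and BIC correspond to $F=\dim$.

The compatibility constant of a norm $\Phi$ with dual ball $B$ is
\begin{equation}\label{eq:psi}
\Psi(\M)=\max_{u\in\M,\ \|u\|\le1}\Phi(u)=\max_{z\in B}\|z_\M\|.
\end{equation}
The choice $F=\Psi^2$ gives the GIC with $a_n=\lambda^2/2$.

\subsection{Regularized estimator}
The regularization path of $\Phi$ is
\[
\est(\lambda)=\est(\lambda;y)=\argmin_{\theta\in\Omega}\left\{\tfrac12\|y-\theta\|^2+\lambda\Phi(\theta)\right\}.
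\]
Write $\M(\theta)$ for the smallest model containing $\theta$. In the examples it is given by the support of a vector, or by the row and column spaces of a matrix.

\begin{definition}[Regularizable criterion]
An estimator $T:\Omega\to\Omega$ \emph{reproduces} the criterion at level $\lambda$ if $\M(T(y))\in\Sel_\lambda(y)$ for every $y$. A norm reproduces the criterion if $\est(\lambda)$ does so at level $\lambda$, for every $\lambda>0$. The criterion is \emph{regularizable} if some norm reproduces it.
\end{definition}

Using the same $\lambda$ in both problems only fixes the scale of the norm.

\section{Main Results}

\subsection{Assumptions}
We identify a subspace with its projection matrix, which gives $\Mcoll$ a topology.

\begin{assumption}[A1]
The collection $\Mcoll$ is closed. Every $\theta\in\Omega$ lies in a model $\M(\theta)$ that is contained in all models containing $\theta$. Every model has this form, and $\M(0)=\{0\}$.
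\end{assumption}

A subspace is not a finite union of proper subspaces. Hence a finite collection satisfies (A1) exactly when it contains $\{0\}$ and $\Omega$ and is closed under intersection. The low rank models of \cite{MP} also satisfy (A1).

\begin{assumption}[A2]
The penalty $F$ is locally constant, $F(\{0\})=0$, and $F(\M)<F(\N)$ whenever $\M\subsetneq\N$.
\end{assumption}

Local constancy is automatic if $\Mcoll$ is finite or if $F$ depends only on dimension. By compactness, it implies that $F$ takes finitely many values.

\subsection{Regularizable criteria}
Define
\[
B_F=\{z:\|z_\M\|^2\le F(\M)\text{ for all }\M\in\Mcoll\},\qquad \Phi_F(\theta)=\max_{z\in B_F}\langle z,\theta\rangle .
\]
The set $B_F$ is closed, convex and symmetric, and it contains a ball. It is bounded because $\|z\|^2\le F(\M(z))$ on it. Thus $\Phi_F$ is a norm.

\begin{theorem}[Characterization]\label{thm:main}
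Under (A1) and (A2), the following are equivalent.
\begin{itemize}
\item[(a)] The criterion is regularizable.
\item[(b)] Some continuous estimator reproduces the criterion at some level.
\item[(c)] For all $y$ and $\lambda$, one member of $\Sel_\lambda(y)$ is contained in all the others.
\item[(d)] For every $y$, outside a finite set of levels $s$ the minimizer $\widehat\M_s$ of $IC_s$ is unique, and $\widehat\M_s\subseteq\widehat\M_t$ for any two such levels $s>t$.
\end{itemize}
In this case $\Phi_F$ is the only norm that reproduces the criterion, and its compatibility constant satisfies
\[
\Psi^2(\M)=F(\M)\qquad\text{for all }\M\in\Mcoll .
\]
Moreover, $\M(\est(\lambda))$ is the smallest minimizer, it is contained in $\M(y)$, and
\begin{equation}\label{eq:mix}
\est(\lambda)=\int_\lambda^\infty y_{\widehat\M_s}\,\frac{\lambda\,ds}{s^2},\qquad \min_{\M\in\Mcoll}IC_\lambda(\M)=\|y-\est(\lambda)\|^2 .
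\end{equation}
\end{theorem}

The first identity in \eqref{eq:mix} is the idea of the proof. We average the selected fits over the random level $\lambda/U$, with $U$ uniform on $(0,1)$. Under (d) this average is the gradient of a function $\psi$ that satisfies $\|\nabla\psi\|^2=2\psi$. This equation forces $\psi$ to be half the squared distance to $\lambda B_F$, so the average solves a convex program.

The next theorem starts from the norm.

\begin{theorem}[Norms that minimize their GIC]\label{thm:norm}
Assume (A1). Suppose that, for every $\theta$, the shortest vector in $\partial\Phi(\theta)$ lies in $\M(\theta)$ and has length $\Psi(\M(\theta))$. Then $\Phi$ reproduces the criterion with $F=\Psi^2$. If $\Psi^2$ satisfies (A2), the condition is also necessary.
\end{theorem}

\subsection{Finite collections}

\begin{theorem}\label{thm:finite}
Assume (A1) and (A2), and let $\Mcoll$ be finite. Then (a)--(d) are also equivalent to each of the following.
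\begin{itemize}
\item[(e)] For all $y$ and $\lambda$, a model that is strictly better than every other model nested with it is the unique minimizer of $IC_\lambda$.
\item[(f)] For some proper closed convex function $R$, the minimizer $T(y)$ of $\frac12\|y-\theta\|^2+R(\theta)$ satisfies $\M(T(y))\in\Sel_1(y)$ for almost every $y$.
\end{itemize}
In this case, for every $\theta$, with $\M=\M(\theta)$ and $e(\theta)$ the shortest subgradient,
\begin{equation}\label{eq:subdiff}
\partial\Phi_F(\theta)=e(\theta)+\left\{w\in\M^\perp:\|w_\N\|^2\le F(\N)-F(\M)\text{ for all models }\N\supseteq\M\right\}.
\end{equation}
\end{theorem}

By (f), nothing is gained by allowing convex penalties other than norms or by ignoring a null set of data.

Property (e) gives an exact selection probability. Let the errors be independent and Gaussian with a common variance, and let $\M_*=\M(\theta^*)$ be the true model. Ties have probability zero. Comparisons of $\M_*$ with its submodels involve only $y_{\M_*}$, and comparisons with its supermodels involve only the independent vector $y-y_{\M_*}$. Hence
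\[
\Pr\big(\M(\est(\lambda))=\M_*\big)=\Pr(\M_*\text{ beats its submodels})\,\Pr(\M_*\text{ beats its supermodels}).
\]
For fixed $\Sigma$ and $\theta^*$, both factors tend to one when $\lambda\to0$ and $n\lambda^2\to\infty$. The path is then consistent with no thresholding step.

\begin{theorem}[AIC and BIC]\label{thm:dim}
Let $\Mcoll$ be finite and satisfy (A1). The criterion with $F=\dim$ is regularizable if and only if $\Mcoll$ is closed under addition and there is an orthogonal decomposition $\Omega=E_1\oplus\dots\oplus E_r$ such that every model is a sum of some of the $E_i$.
\end{theorem}

Other penalties can accommodate models that meet at oblique angles. Let $\M,\N$ be non-nested models, let $\I=\M\cap\N$, and let $\J$ be the smallest model containing both. Put
\[
a=F(\M)-F(\I),\qquad b=F(\N)-F(\I),\qquad c=F(\J)-F(\I).
\]
Let $\varphi\in(0,\pi/2]$ be the smallest angle between nonzero vectors of $\M\ominus\I$ and $\N\ominus\I$. Consider the inequality
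\begin{equation}\label{eq:angle}
\arccos\sqrt{a/c}+\arccos\sqrt{b/c}\le\varphi .
\end{equation}
For $\varphi=\pi/2$ this is the submodular inequality $c\le a+b$.

\begin{theorem}[Angle condition]\label{thm:angle}
Assume (A1) and (A2), and let $\Mcoll$ be finite. If \eqref{eq:angle} holds for all non-nested pairs, the criterion is regularizable. Conversely, a regularizable criterion satisfies \eqref{eq:angle} whenever $\M$ and $\N$ are the only models strictly between $\I$ and $\J$.
\end{theorem}

In particular, every finite collection satisfying (A1) carries a regularizable criterion. Indeed, for $F(\M)=1-q^{\dim\M}$ with $0<q<1$, both $a/c$ and $b/c$ are at least $1-q$. So \eqref{eq:angle} holds when $q$ is small.

\section{Examples}

\subsection{Group sparsity with correlated regressors}
Partition the coordinates into groups. For a set $S$ of groups, let $\M_S$ consist of the vectors supported on $S$, and write $F(S)$ for its penalty. For distinct groups $i,j\notin S$, set
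\[
q_{ij}(S)=\frac{F(S\cup\{i,j\})-F(S\cup\{j\})}{F(S\cup\{i\})-F(S)} .
\]
This is the factor by which the price of $i$ changes once $j$ has entered the model.

\begin{theorem}\label{thm:group}
Assume (A2) and let $K\ge1$. The criterion is regularizable for every $\Sigma$ with condition number at most $K$ if and only if, for all $S,i,j$,
\begin{equation}\label{eq:group}
q_{ij}(S)\le1\qquad\text{and}\qquad\frac{\sqrt{q_{ij}(S)}+\sqrt{q_{ji}(S)}}{1+\sqrt{q_{ij}(S)\,q_{ji}(S)}}\le\frac{2\sqrt K}{K+1}.
\end{equation}
For $K=1$ this says that $F$ is submodular. For $F(S)=d_1+\dots+d_{|S|}$ it says that $d_{k+1}\le d_k/K$ for all $k$.
\end{theorem}

As an illustration, take two standardized regressors with correlation $\rho\in[0,1)$, and let $d_1=1$ and $d_2=(1-\rho)/(1+\rho)$. For $|\theta_1|\ge|\theta_2|$, formula \eqref{eq:normformula} below gives
\[
\Phi_F(\theta)=\begin{cases}|\theta_1+\rho\theta_2|+(1-\rho)|\theta_2|&\text{if }|\theta_1+\rho\theta_2|\ge(1+\rho)|\theta_2|,\\[2pt] \sqrt{2\,\theta^\top\Sigma\theta/(1+\rho)}&\text{otherwise.}\end{cases}
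\]
This norm performs best subset selection for every response. It agrees with the $L_1$ norm when the two coefficients have the same sign.

The restriction to full rank cannot simply be dropped. Suppose that $p>n\ge3$, that any $n$ columns of $X$ are linearly independent, and that the penalty is a strictly increasing function of the number of variables. Then no continuous estimator has a support that always minimizes the criterion.

To see this, take sets $S,S'$ of $n-1$ columns that share $n-3$ columns. Their spans meet in a space of dimension $n-2$, which contains only the shared columns. Choose $Y$ in this space, far from every span of at most $n-2$ columns. Arbitrarily near $Y$ there are responses in the span of $S$ and in no other span of $n-1$ columns. At those responses $S$ is the unique minimizer. The same holds for $S'$. By continuity the estimate at $Y$ is supported in $S\cap S'$, so its support is not a minimizer.

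\subsection{Low rank matrix regression}
Let $\Omega=\R^{p_1\times p_2}$, with the inner product induced by the design. For subspaces $\mathbb U,\mathbb V$ of a common dimension $r$, the model $\M(\mathbb U,\mathbb V)$ consists of the matrices with column space in $\mathbb U$ and row space in $\mathbb V$. The models of a given rank form a connected set. So (A2) means that $F=f(r)$, with $f$ strictly increasing and $f(0)=0$.

\begin{theorem}\label{thm:rank}
Let $2\le p_1\le p_2$ and $p_2\ge3$, and assume (A2). The criterion is regularizable if and only if $f$ is concave and
\[
\langle\Theta,\Theta'\rangle=\trace(\Theta^\top A\,\Theta' C)
\]
for some positive definite matrices $A$ and $C$.
\end{theorem}

Multivariate linear regression has an inner product of this form. For $f(r)=r$, the norm is the nuclear norm of $A^{1/2}\Theta C^{1/2}$. The parameter count $f(r)=r(p_1+p_2-r)$ is concave, so it too is the squared compatibility constant of a norm that reproduces it. For a design without Kronecker structure, no choice of $f$ works, in contrast with Theorem \ref{thm:group}.

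\subsection{Polyhedral norms}
A zonotope is a sum of finitely many segments.

\begin{theorem}\label{thm:poly}
A polyhedral norm reproduces a criterion satisfying (A1) and (A2) on some finite collection if and only if
\[
\Phi(\theta)=\sum_{j=1}^m|\langle g_j,\theta\rangle|
\]
for some vectors $g_j$, and all vertices of the zonotope $\sum_j[-g_j,g_j]$ have the same length. The models can then be taken to be the intersections of the hyperplanes $g_j^\perp$.
\end{theorem}

Such zonotopes are studied by Manecke and Sanyal \cite{MS}. A parallelepiped is inscribed in a sphere only if its edges are orthogonal. So the LASSO reproduces no such criterion unless $\Sigma$ is diagonal.

Now let $\Sigma=I$, and consider the sorted $L_1$ norm \cite{SLOPE} with weights $w_1\ge\dots\ge w_p>0$. The vertices of its dual ball are the signed permutations of $w$. Permuting three consecutive weights gives a face, which is centrally symmetric only if the three are equally spaced. Conversely, equally spaced weights give the OSCAR norm \cite{BR}, a nonnegative combination of the $|\theta_i|$ and $|\theta_i\pm\theta_j|$. Thus a sorted $L_1$ norm satisfies the condition of Theorem \ref{thm:poly} exactly when it is an OSCAR norm.

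\section{Proofs}
We use the following standard facts about proximal maps \cite{BC}. If $\Phi$ has dual ball $B$, then $\est(\lambda;\cdot)$ is the gradient of $\frac12\dist^2(\cdot,\lambda B)$, and $\est(\lambda;y)=\theta$ if and only if $(y-\theta)/\lambda\in\partial\Phi(\theta)$. The proximal map $T$ of any proper closed convex function has convex fibers and satisfies $\|T(y)-T(y')\|^2\le\langle T(y)-T(y'),y-y'\rangle$. In particular $T$ is continuous, and
\begin{equation}\label{eq:firm}
T(y),T(y')\in\M\ \text{ and }\ y-y'\in\M^\perp\quad\Longrightarrow\quad T(y)=T(y').
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:unique}
If $\N\in\Sel_1(y)$, then $\N=\M(y_\N)$, and $y$ is a limit of points $y'$ with $\Sel_1(y')=\{\N\}$.
\end{lemma}
\begin{proof}
Put $h=y_\N$. The model $\M(h)\subseteq\N$ has the same fit as $\N$, so it equals $\N$ by (A2). Let $y^t=(1-t)y+th$ with $0<t<1$. For any model $\M$ and any $\theta\in\M$,
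\[
\|y^t-\theta\|^2+(1-t)F(\M)=(1-t)\left\{\|y-\theta\|^2+F(\M)\right\}+t\|h-\theta\|^2-t(1-t)\|y-h\|^2 .
\]
The right side is minimized exactly when $\theta=h$ and $\M$ is a member of $\Sel_1(y)$ with fit $h$. By the first claim this means $\M=\N$. Hence $\Sel_1(y^t/\sqrt{1-t})=\{\N\}$, and we let $t\to0$.
\end{proof}

\begin{lemma}\label{lem:eikonal}
Let $\psi\ge0$ be differentiable on $\Omega$, with $\|\nabla\psi\|^2=2\psi$ and nonempty zero set $Z$. Then $\psi=\frac12\dist^2(\cdot,Z)$.
\end{lemma}
\begin{proof}
The function $d=\sqrt{2\psi}$ is continuous, and its gradient has length one outside $Z$. The mean value theorem on a shortest segment from $y$ to $Z$ gives $d(y)\le\dist(y,Z)$. For $0<\gamma<1$, the function $x\mapsto d(x)+\gamma\|x-y\|$ attains its minimum. Outside $Z$ it decreases in the direction $-\nabla d$, so the minimum is attained in $Z$. Comparing with $x=y$ gives $\gamma\dist(y,Z)\le d(y)$. Let $\gamma\to1$.
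\end{proof}

Fix $y$. For each value $v$ of $F$, let $R_v$ be the least value of $\|y-y_\M\|^2$ over the compact set of models with penalty $v$. Then $\min IC_s=\min_v(R_v+s^2v)$ is concave and piecewise affine in $s^2$. Let $\lambda_1>\dots>\lambda_r>0$ be the levels at which the slope changes, and put $\lambda_0=\infty$ and $\lambda_{r+1}=0$. Let $v_i$ be the slope on $(\lambda_{i+1},\lambda_i)$, so that $0=v_0<\dots<v_r$. Throughout that interval, the minimizers are the models with penalty $v_i$ and squared residual $R_{v_i}$. They remain minimizers at its finite positive endpoints. Statement (d) says that each interval has a single minimizer $\M_i$, and that $\M_0\subset\dots\subset\M_r$.

\medskip\noindent\emph{(a) implies (b).} Proximal maps are continuous.

\medskip\noindent\emph{(b) implies (c).} By scaling, let $T$ be continuous and reproduce the criterion at level one. Take $\N\in\Sel_1(y)$. At the points $y'$ of Lemma \ref{lem:unique} we have $T(y')\in\N$, so $T(y)\in\N$. Thus the minimizer $\M(T(y))$ is contained in every minimizer.

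\medskip\noindent\emph{(c) implies (d).} Distinct models with equal penalties are not nested, so each interval has a single minimizer $\M_i$. At level $\lambda_i$ every minimizer has penalty at least $v_{i-1}$, since otherwise it would beat $\M_{i-1}$ at slightly larger levels. The smallest minimizer at $\lambda_i$ is contained in $\M_{i-1}$, so it equals $\M_{i-1}$ by (A2). Hence $\M_{i-1}\subset\M_i$.

\medskip\noindent\emph{(d) implies (a).} We have $\M_0=\{0\}$. Since $y$ lies in some model, $R_{v_r}=0$, and Lemma \ref{lem:unique} gives $\M_r=\M(y)$. The vectors $y_i=y_{\M_i}-y_{\M_{i-1}}$ are orthogonal and sum to $y$. The tie at $\lambda_i$ gives $\|y_i\|^2=\lambda_i^2(v_i-v_{i-1})$. Therefore
\[
H_s(y):=\max_{\M\in\Mcoll}\left\{\|y_\M\|^2-s^2F(\M)\right\}=\sum_i\|y_i\|^2\left(1-s^2/\lambda_i^2\right)_+ .
\]
Fix $\lambda>0$ and integrate:
\[
\psi(y):=\int_\lambda^\infty H_s(y)\,\frac{\lambda\,ds}{2s^2}=\frac12\sum_i\|y_i\|^2\left(1-\lambda/\lambda_i\right)_+^2 .
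\]
The function $H_s$ is a maximum of quadratic functions over a compact set. By Danskin's theorem it is differentiable at $y$, with gradient $2y_{\widehat\M_s}$, whenever the maximizer is unique. This covers all but finitely many $s$. Also $|H_s(y')-H_s(y)|\le(\|y\|+\|y'\|)\|y-y'\|$ for all $s$. By dominated convergence, $\psi$ is differentiable at $y$ and
\[
\nabla\psi(y)=\int_\lambda^\infty y_{\widehat\M_s}\frac{\lambda\,ds}{s^2}=\sum_i\left(1-\lambda/\lambda_i\right)_+y_i .
\]
By orthogonality, $\|\nabla\psi(y)\|^2=2\psi(y)$, and this holds for every $y$. The zero set of $\psi$ is $\{H_\lambda=0\}=\lambda B_F$. Lemma \ref{lem:eikonal} now shows that the path of $\Phi_F$ is
\begin{equation}\label{eq:path}
\est(\lambda)=\sum_i\left(1-\lambda/\lambda_i\right)_+y_i .
\end{equation}

It remains to identify the model of $\est(\lambda)$. Put $e_j=\sum_{i\le j}y_i/\lambda_i\in\M_j$, so that $\|e_j\|^2=v_j$. For $\lambda\le\lambda_r$, equation \eqref{eq:path} gives $e_r=(y-\est(\lambda))/\lambda$, so $e_r\in B_F$. Every $z\in B_F$ satisfies
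\[
\langle z,e_j\rangle\le\|z_{\M_j}\|\,\|e_j\|\le v_j ,
\]
and $\langle z,e_j\rangle=v_j$ holds exactly when $z_{\M_j}=e_j$. The vector $z=e_r$ attains equality for all $j$ at once. Consequently, if $\theta=\sum_{j\le k}c_je_j$ with all $c_j>0$, then
\begin{equation}\label{eq:sign}
e_r\in\partial\Phi_F(\theta),\qquad\text{and}\qquad z_{\M_k}=e_k\ \text{ for all }z\in\partial\Phi_F(\theta).
\end{equation}
Apply this first to $y=\sum_j(\lambda_j-\lambda_{j+1})e_j$. The shortest subgradient at $y$ is then $e(y)=e_r$. Thus, for every $y$,
\begin{equation}\label{eq:normformula}
e(y)\in\M(y),\qquad\|e(y)\|^2=F(\M(y)),\qquad\Phi_F(y)=\sum_i\|y_i\|\sqrt{v_i-v_{i-1}} .
\end{equation}
Next let $\lambda_{k+1}\le\lambda<\lambda_k$ and $\theta=\est(\lambda)$. By \eqref{eq:path}, $\theta$ is a positive combination of $e_1,\dots,e_k$. Hence $e(\theta)\in\M(\theta)\subseteq\M_k$, and \eqref{eq:sign} gives $e(\theta)=e_k$. By \eqref{eq:normformula}, $F(\M(\theta))=v_k$. So $\M(\theta)=\M_k$, which belongs to $\Sel_\lambda(y)$ and is contained in $\M(y)$. This proves (a).

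\medskip\noindent\emph{The remaining claims.} Suppose a norm with dual ball $B$ reproduces the criterion. By the proof that (b) implies (c), the model of $\est(1;y)$ is the smallest minimizer. So $\est(1;y)=0$ if and only if $\{0\}\in\Sel_1(y)$. The first condition says $y\in B$ and the second says $y\in B_F$. Hence the norm is $\Phi_F$.

By \eqref{eq:psi}, $\Psi^2\le F$. Equality holds at $\M(y)$ by \eqref{eq:normformula}, and every model has this form. Finally,
\[
\min IC_\lambda=\|y\|^2-H_\lambda(y)=\sum_i\|y_i\|^2\min(1,\lambda^2/\lambda_i^2)=\|y-\est(\lambda)\|^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:norm}}
Necessity follows from Theorem \ref{thm:main} and \eqref{eq:normformula}.

For sufficiency, let $\N$ be a model. Every $u\in\N$ has a subgradient in $\M(u)\subseteq\N$. So the convex sets $B\cap\N$ and $\{z_\N:z\in B\}$ both have support function $\Phi$ on $\N$, and they coincide. Thus $z_\N\in B$ for all $z\in B$.

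Write $y=\theta+\lambda z$ with $\theta=\est(\lambda)$ and $z\in\partial\Phi(\theta)$. Then
\begin{align*}
\|y\|^2&=\|\theta\|^2+2\lambda\Phi(\theta)+\lambda^2\|z\|^2,\\
\|y_\N\|^2&=\|\theta_\N\|^2+2\lambda\langle\theta,z_\N\rangle+\lambda^2\|z_\N\|^2\le\|\theta\|^2+2\lambda\Phi(\theta)+\lambda^2\Psi^2(\N).
\end{align*}
Subtracting gives $IC_\lambda(\N)\ge\lambda^2\|z\|^2$.

Now let $\M=\M(\theta)$ and let $e$ be the shortest subgradient at $\theta$. Since $e\in\M$ and $e$ is shortest, $\langle z_\M,e\rangle=\langle z,e\rangle\ge\|e\|^2$. Also $\|z_\M\|\le\Psi(\M)=\|e\|$. Hence $z_\M=e$, and
\[
IC_\lambda(\M)=\lambda^2\|z-e\|^2+\lambda^2\|e\|^2=\lambda^2\|z\|^2 .
\]
So $\M$ is a minimizer. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{lemma}\label{lem:far}
Let $\I$ be a model in a finite collection, and let $W\subseteq\I^\perp$ be bounded. There is a nonempty relatively open set $O\subseteq\I$ such that, for $x\in O$ and $w\in W$, the set $\Sel_1(x+w)$ consists of the minimizers of $\|w-w_\M\|^2+F(\M)$ over models $\M\supseteq\I$.
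\end{lemma}
\begin{proof}
For $\M\supseteq\I$ this expression is the criterion at $x+w$, and it is bounded on $W$. Write $\I=\M(x_0)$. The point $x_0$ lies outside each of the finitely many other models. Take for $O$ a small neighborhood of a large multiple of $x_0$.
\end{proof}

\noindent\emph{(c) implies (e).} Take $\lambda=1$. Let $U$ be the set of $y$ at which $\M$ is strictly better than every other model nested with it. It is defined by
\begin{align*}
\|y_\M-y_\N\|^2&>F(\M)-F(\N)\quad\text{for }\N\subsetneq\M,\\
\|y_\N-y_\M\|^2&<F(\N)-F(\M)\quad\text{for }\N\supsetneq\M .
\end{align*}
Suppose $\M$ is a minimizer at some $y\in U$. The smallest minimizer is nested with $\M$, so it equals $\M$. All minimizers are then nested with $\M$, so $\M$ is the only one. Since $\Mcoll$ is finite, the set where $\M$ is a minimizer is therefore both open and closed in $U$.

From any $y\in U$ we can shrink $y-y_\M$ to zero and then dilate $y_\M$, without leaving $U$. The first inequalities show that $\M(y_\M)=\M$, so $\M$ is a minimizer at large multiples of $y_\M$. Hence it is the unique minimizer at $y$.

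\medskip\noindent\emph{(e) implies (d).} On $(\lambda_{i+1},\lambda_i)$ no two minimizers are nested, so by (e) there is only one, $\M_i$. Let $\N$ be a maximal member of $\Sel_{\lambda_i}(y)$ containing $\M_{i-1}$. At levels slightly below $\lambda_i$, it beats its proper supermodels by continuity. It beats its proper submodels because they have smaller penalties. By (e), $\N=\M_i$.

\medskip\noindent\emph{(a) implies (f), and (f) implies (c).} The first implication is immediate. For the second, let $D$ be the dense set on which $\M(T(y))\in\Sel_1(y)$. The set where a given model is the unique minimizer is open. So Lemma \ref{lem:unique} and continuity show that, for every $y$, the vector $T(y)$ lies in every member of $\Sel_1(y)$.

Fix $y$, let $\I$ be the intersection of its minimizers, and put $w_0=y-y_\I$. By Lemma \ref{lem:far} and (A2), there are a relatively open set $O\subseteq\I$ and a small open ball $V$ around zero in $\I^\perp$ such that
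\[
\Sel_1(x+w_0)=\Sel_1(y),\qquad\Sel_1(x+w)=\{\I\}\qquad(x\in O,\ w\in V).
\]
At all these points $T$ takes values in $\I$. By \eqref{eq:firm}, the value depends only on $x$. Since fibers are convex, $T$ takes values in $\I$ on $O+\operatorname{conv}(V\cup\{w_0\})$. The interior of this set contains points of $D$ converging to $x+w_0$. At each of them, a model contained in $\I$ is a minimizer. Passing to a subsequence and to the limit, such a model belongs to $\Sel_1(y)$. It must be $\I$, which proves (c).

\medskip\noindent\emph{Formula \eqref{eq:subdiff}.} By \eqref{eq:sign}, every subgradient has the form $e(\theta)+w$ with $w\in\M^\perp$. The stated inequalities follow from membership in $B_F$.

Conversely, let $w$ satisfy them, and put $y_0=\theta+e(\theta)$. Since $\est(1;y_0)=\theta$, the model $\M$ is the smallest minimizer at $y_0$, so it strictly beats its proper submodels. Hence $y_0+tw\in U$ for $0\le t<1$. By (e) and \eqref{eq:firm}, $\est(1;y_0+tw)=\theta$. This means $e(\theta)+tw\in\partial\Phi_F(\theta)$, and we let $t\to1$. \qed

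\subsection{Proof of Theorem \ref{thm:dim}}
If the collection has the stated form, then
\[
IC_\lambda(\M\cap\N)+IC_\lambda(\M+\N)=IC_\lambda(\M)+IC_\lambda(\N).
\]
So the minimizers are closed under intersection, and (c) holds.

Conversely, suppose the criterion is regularizable. Take a maximal chain of models $\{0\}=\M_0\subset\dots\subset\M_r=\Omega$, and put $E_i=\M_i\ominus\M_{i-1}$. Choose any $u_i\in E_i$ with $\|u_i\|^2=\dim E_i$. We claim that $z=\sum_iu_i$ lies in $B_F$.

Let $y=\sum_i\varepsilon^iu_i$ with $\varepsilon$ small. Every model containing $\M_i$ has squared residual $O(\varepsilon^{2i+2})$. For any other model $\N$, let $j\le i$ be the first index with $\M_j\not\subseteq\N$. Maximality of the chain gives $\N\cap\M_j=\M_{j-1}$, so $u_j\notin\N$. The squared residual of $\N$ is then at least a constant times $\varepsilon^{2j}\ge\varepsilon^{2i}$. Hence $\M_i$ is the unique minimizer at $s^2=\varepsilon^{2i+1}$. By maximality, the chain selected by $y$ is exactly the given one. Thus $y_i=\varepsilon^iu_i$ and $\lambda_i=\varepsilon^i$, and $z=e(y)\in B_F$.

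Now draw the $u_i$ independently and uniformly from their spheres. Then $z$ is isotropic, so the mean of $\|z_\N\|^2$ is $\dim\N$ for every model $\N$. Since $\|z_\N\|^2\le\dim\N$ always, equality holds on the whole product of spheres. Changing the signs of the $u_i$ shows that the projection onto $\N$ is block diagonal with respect to the $E_i$. Varying one $u_i$ shows that it is scalar on each block, and the scalar is $0$ or $1$. So $\N$ is a sum of blocks.

Finally, let $\M,\N$ be models and $0<\delta<1/p$. Choose $y\in\M+\N$ with $\|y_{E_i}\|^2=(1+\delta)\dim E_i$ on every block of $\M+\N$. The gain $\|y_{\mathcal K}\|^2-\dim\mathcal K$ of a model $\mathcal K$ equals $\delta\dim\mathcal K$ if $\mathcal K\subseteq\M+\N$, and is negative otherwise. So every maximal model inside $\M+\N$ strictly beats the models nested with it. By (e) there is only one such model. It contains both $\M$ and $\N$, so it is $\M+\N$. \qed

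\subsection{Proof of Theorem \ref{thm:angle}}
Write $\alpha=\arccos\sqrt{a/c}$ and $\beta=\arccos\sqrt{b/c}$, and take $\lambda=1$.

Assume \eqref{eq:angle}, and let $\M,\N$ be non-nested minimizers. Put $t=IC_1(\I)-IC_1(\M)\ge0$ and $w=y_\J-y_\I$. Then
\[
\|w_\M\|^2=a+t,\qquad\|w_\N\|^2=b+t,\qquad\|w\|^2\le c+t .
\]
Suppose $t>0$. Since $(a+t)/(c+t)>a/c$, the angle between $w$ and $w_\M$ is less than $\alpha$. Likewise, the angle between $w$ and $w_\N$ is less than $\beta$. So $w_\M\in\M\ominus\I$ and $w_\N\in\N\ominus\I$ make an angle less than $\varphi$, which is impossible. Hence $t=0$. The minimizers are closed under intersection, and (c) holds.

Conversely, let the criterion be regularizable. The spaces $\mathcal K\ominus\I$, for models $\I\subseteq\mathcal K\subseteq\J$, form a collection in $\J\ominus\I$. Give it the penalty $F(\mathcal K)-F(\I)$. This smaller criterion satisfies (c). Indeed, for $w\in\J\ominus\I$ take $x$ as in Lemma \ref{lem:far}. The smallest minimizer at $x+w$ contains $\I$, and by Theorem \ref{thm:main} it lies in $\M(x+w)\subseteq\J$.

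Suppose $\M,\N$ are the only intermediate models and $\alpha+\beta>\varphi$. Take vectors of $\M\ominus\I$ and $\N\ominus\I$ at angle $\varphi$. Between them there is a vector $w$, with $\|w\|^2=c$, at angle less than $\alpha$ from the first and less than $\beta$ from the second. Then $\|w_\M\|^2>a$ and $\|w_\N\|^2>b$. So at $w$ both $\M$ and $\N$ strictly beat $\I$ and $\J$. This contradicts (e) for the smaller criterion. \qed

\subsection{Proof of Theorem \ref{thm:group}}
A non-nested pair has the form $\M_{S\cup P},\M_{S\cup Q}$, with $S,P,Q$ disjoint and $P,Q$ nonempty. Put $q=(c-b)/a$ and $q'=(c-a)/b$. For $P=\{i\}$ and $Q=\{j\}$ these are $q_{ij}(S)$ and $q_{ji}(S)$. The conditions $\alpha+\beta\le\pi/2$, $q\le1$ and $q'\le1$ are each equivalent to $c\le a+b$. Using $c=a+bq'=b+aq$, we find
\[
\sin(\alpha+\beta)=\frac{a\sqrt q+b\sqrt{q'}}{c}=\frac{\sqrt q+\sqrt{q'}}{1+\sqrt{qq'}}=:h(q,q').
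\]
The function $h$ is nondecreasing in each argument on $[0,1]^2$. Define $\varphi_K\in(0,\pi/2]$ by $\cos\varphi_K=(K-1)/(K+1)$, so that $\sin\varphi_K=2\sqrt K/(K+1)$. Then \eqref{eq:group} says that $\alpha+\beta\le\varphi_K$ whenever $P$ and $Q$ are single groups.

For necessity, let $\Sigma$ be the identity except for a correlation $\cos\varphi_K$ between one coordinate of group $i$ and one of group $j$. Its condition number is $K$, and the pair $\M_{S\cup\{i\}},\M_{S\cup\{j\}}$ has angle $\varphi_K$. The converse part of Theorem \ref{thm:angle} gives \eqref{eq:group}.

For sufficiency, we first show that $\alpha+\beta\le\varphi_K$ for all pairs, by induction on $|P|+|Q|$. By symmetry, assume that $Q$ splits into nonempty sets $Q_1$ and $Q_2$. Let $(q_1,q_1')$ belong to the triple $(S,P,Q_1)$, and let $(q_2,q_2')$ belong to $(S\cup Q_1,P,Q_2)$. All four numbers are at most one by induction. From the definitions, $q=q_1q_2$, and $q'$ is a weighted average of $q_1'$ and $q_2'$. Choose the index $l$ with the larger $q_l'$. Then $q\le q_l$ and $q'\le q_l'$, so $h(q,q')\le h(q_l,q_l')\le\sin\varphi_K$. This completes the induction.

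It remains to check that $\varphi\ge\varphi_K$. After projecting out $\M_S$, inner products of the other coordinates are given by the Schur complement $\Gamma$ of $\Sigma_{SS}$. Its inverse is a principal submatrix of $\Sigma^{-1}$, so its condition number is at most $K$. Wielandt's inequality \cite[Section 7.4]{HJ} states that, for such a matrix,
\[
|u^\top\Gamma v|\le\frac{K-1}{K+1}\sqrt{u^\top\Gamma u}\,\sqrt{v^\top\Gamma v}\qquad\text{whenever }u^\top v=0 .
\]
It applies to vectors supported on $P$ and on $Q$. Hence $\varphi\ge\varphi_K$, and Theorem \ref{thm:angle} shows that the criterion is regularizable.

The two special cases follow because $h\le1$ on $[0,1]^2$, and because $h(q,q)$ is strictly increasing on $[0,1]$ and equals $\sin\varphi_K$ at $q=1/K$. \qed

\subsection{Proof of Theorem \ref{thm:rank}}
\emph{The design.} Suppose the criterion is regularizable. Fix $v\ne0$ in $\R^{p_2}$, let $L_v=\{uv^\top:u\in\R^{p_1}\}$, and let $\Pi$ be the projection onto $L_v^\perp$. For $s,t\in\R^{p_2}$ define the bilinear form
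\[
b_{s,t}(u',u)=\langle\Pi(u's^\top),\Pi(ut^\top)\rangle .
\]
For $s\notin\R v$, the form $b_{s,s}$ is positive definite. We claim that $b_{s,s}(u',u)=0$ implies $b_{s,t}(u',u)=0$ for all $t$.

Assume $u\neq0$. Let $L$ be the space of matrices whose rows lie in the span of $v$ and $s$. The matrix $W=\Pi(u's^\top)$ lies in $L$ and is orthogonal to $L_v+\R\,us^\top$. The latter is the tangent space at $uv^\top$ to the manifold of rank one matrices in $L$. So, for small $\varepsilon$, the unique nearest point of this manifold to $y=uv^\top+\varepsilon W$ is $uv^\top$.

Fix $\lambda$ with $\lambda^2f(1)<\|uv^\top\|^2$. For small $\varepsilon$, all minimizers at $y$ have rank one, and their fits are best rank one approximations of $y$ in $\Omega$. The smallest minimizer lies in $\M(y)\subseteq L$, so its fit is $uv^\top$. First order optimality in $\Omega$ gives $\langle W,ut^\top\rangle=0$ for all $t$. This proves the claim.

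Write $b_{s,t}(u',u)=b_{s,s}(Du',u)$. By the claim, every nonzero $u'$ is an eigenvector of $D$, so $b_{s,t}$ is a multiple of $b_{s,s}$. By symmetry it is also a multiple of $b_{t,t}$ when $t\notin\R v$. For $t$ near $s$ it is nonzero, so $b_{t,t}$ is proportional to $b_{s,s}$. The set $\R^{p_2}\setminus\R v$ is connected because $p_2\ge3$. Hence all the forms $b_{s,t}$ are multiples of a single form.

In other words, the quotient inner product on $\Omega/L_v=\R^{p_1}\otimes(\R^{p_2}/\R v)$ is a tensor product. So is its dual, which is the restriction of $\Sigma^{-1}$ to $\R^{p_1}\otimes\{s:s^\top v=0\}$. Put
\[
b^*_{s,t}(u',u)=\operatorname{vec}(u's^\top)^\top\,\Sigma^{-1}\operatorname{vec}(ut^\top).
\]
Any two nonzero vectors $s,t$ lie in a common hyperplane, again because $p_2\ge3$. So $b^*_{s,t}$ and $b^*_{t,t}$ are multiples of the positive definite form $b^*_{s,s}$. Thus all the $b^*_{s,t}$ are multiples of one form, with a multiplier that is bilinear in $(s,t)$. Therefore $\Sigma^{-1}$, and with it $\Sigma$, is a Kronecker product of positive definite matrices.

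\medskip\noindent\emph{The penalty.} For such a design, the map $\Theta\mapsto A^{1/2}\Theta C^{1/2}$ preserves the collection and reduces the problem to the Frobenius norm. Take $\lambda=1$, let $\sigma_1\ge\dots\ge\sigma_{p_1}$ be the singular values of $y$, and put $d_r=f(r)-f(r-1)$. By the Eckart--Young theorem, the fits of the minimizers are the truncated singular value decompositions whose rank minimizes $\sum_{i>r}\sigma_i^2+f(r)$.

Suppose $f$ is concave, and let $r$ be the smallest optimal rank. If $r=0$ or $r=p_1$, then (c) is clear. Otherwise $\sigma_r^2>d_r\ge d_{r+1}\ge\sigma_{r+1}^2$. The leading $r$-dimensional singular subspaces are then unique, and they lie in those of every longer truncation. So (c) holds.

Suppose instead that $d_r<d_{r+1}$ for some $r$. Take $\sigma_1,\dots,\sigma_{r-1}$ very large, $\sigma_r^2=\sigma_{r+1}^2\in(d_r,d_{r+1})$, and the other singular values zero. Only rank $r$ is optimal, and several models of that rank tie. So (c) fails. \qed

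\subsection{Proof of Theorem \ref{thm:poly}}
Suppose $\Phi$ is polyhedral and reproduces a criterion on a finite collection. Every face of its dual ball $B$ is a subdifferential, so it is centrally symmetric by \eqref{eq:subdiff}. A polytope all of whose faces are centrally symmetric is a zonotope \cite[Section 7.3]{Zi}. Hence $B=\sum_j[-g_j,g_j]$, and $\Phi$ has the stated form. Each vertex of $B$ is the only subgradient on some open set, and that set contains a point with $\M(\theta)=\Omega$. By \eqref{eq:normformula}, the vertex has squared length $F(\Omega)$.

Conversely, suppose all vertices have length $\ell$, and let $\Mcoll$ consist of $\Omega$ and the intersections of the $g_j^\perp$. The $g_j$ span $\Omega$, so (A1) holds. For $\M=\M(\theta)$,
\[
\partial\Phi(\theta)=e+Z_\M,\qquad e=\sum_j\operatorname{sign}(\langle g_j,\theta\rangle)\,g_j,\qquad Z_\M=\sum_{g_j\in\M^\perp}[-g_j,g_j].
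\]
If $w$ is a vertex of $Z_\M$, then $e+w$ and $e-w$ are vertices of $B$. They have equal length, so $\langle e,w\rangle=0$. The vertices of $Z_\M$ span $\M^\perp$. Hence $e\in\M$, and $e$ is the shortest subgradient.

All vertices of $Z_\M$ now have a common length $\ell_\M$, and $\|e\|^2=\ell^2-\ell_\M^2$ depends only on $\M$. On the dense set of $\theta\in\M$ with $\M(\theta)=\M$, we have $\Phi(\theta)=\langle e,\theta\rangle\le\|e\|\,\|\theta\|$. Together with \eqref{eq:psi} this gives $\Psi(\M)=\|e\|$, so Theorem \ref{thm:norm} applies.

Finally, if $\N\subsetneq\M$, then $Z_\N$ is obtained from $Z_\M$ by adding nonzero centered segments. So $\ell_\N>\ell_\M$, and $\Psi^2$ satisfies (A2). \qed

\begin{thebibliography}{99}
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{SLOPE} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su, and E.~J. Cand\`es. SLOPE: adaptive variable selection via convex optimization. \emph{Annals of Applied Statistics}, 9:1103--1140, 2015.

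\bibitem{BR} H.~D. Bondell and B.~J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. \emph{Biometrics}, 64:115--123, 2008.

\bibitem{Br} L.~Breiman. Heuristics of instability and stabilization in model selection. \emph{Annals of Statistics}, 24:2350--2383, 1996.

\bibitem{BBCN} L.~Bungert, M.~Burger, A.~Chambolle, and M.~Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. \emph{Analysis \& PDE}, 14:823--860, 2021.

\bibitem{CCS} J.-F. Cai, E.~J. Cand\`es, and Z.~Shen. A singular value thresholding algorithm for matrix completion. \emph{SIAM Journal on Optimization}, 20:1956--1982, 2010.

\bibitem{De} H.~Derksen. A general theory of singular values with applications to signal denoising. arXiv:1705.10881, 2017.

\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.

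\bibitem{EY} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

\bibitem{FL} J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem{Fu} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{HN} X.~Huo and X.~Ni. When do stepwise algorithms meet subset selection criteria? \emph{Annals of Statistics}, 35:870--887, 2007.

\bibitem{MS} S.~Manecke and R.~Sanyal. Inscribable fans II: inscribed zonotopes, simplicial arrangements, and reflection groups. arXiv preprint, 2022.

\bibitem{MP} E.~F. Mendes and G.~J.~P. Pinto. Generalized information criteria for structured sparse models. arXiv preprint, September 2023.

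\bibitem{NRWY} S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27:538--557, 2012.

\bibitem{OB} G.~Obozinski and F.~Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

\bibitem{YL} M.~Yuan and Y.~Lin. Model selection and estimation in regression with grouped variables. \emph{Journal of the Royal Statistical Society, Series B}, 68:49--67, 2006.

\bibitem{Zi} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
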